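# The Memory Needed to Learn Deterministic Right Linear Translations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Sugimoto and Ishizaka for deterministic right linear translations discards each counterexample after use and keeps little besides its hypothesis. We ask how much a learner has to keep. The answer is one pair of symbols per predicate. For a target with $n$ predicates over $\Sigma$, we give a polynomial time learner that carries only two strings of length at most $n$ from one equivalence query to the next. We show that every learner with subexponentially many queries must carry $(2-o(1))\,n\log|\Sigma|$ bits, so the leading constant is optimal. The whole computation fits in $O(n\log|\Sigma|+\log m)$ bits, where $m$ bounds the length of counterexamples, although writing down the target may take $\Omega(|\Sigma|^2n\log n)$ bits. We also study learners that can read a counterexample only once, or cannot copy it into a query.

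## 1 Introduction

We study the memory needed to learn a translation from membership and equivalence queries. The targets are the translations defined by the deterministic right linear translation elementary formal systems (DR-TEFS's) of Sugimoto and Ishizaka [12]. Throughout, $n$ is the least number of predicates needed for the target, $k=|\Sigma|^2$ is the number of pairs of symbols, and $m$ bounds the length of counterexamples.

The algorithm of [12], which follows Ishizaka [9], keeps no evidence. It uses a counterexample to repair one clause and then drops it. What survives is the hypothesis and a *predicate characterization*, which describes each invented predicate by an older one and one pair of symbols. Together they take $O(kn\log n)$ bits. Is this much necessary?

The best earlier bound that we know is of the same order. The TTT algorithm of Isberner, Howar and Steffen [8] learns finite automata in $\Theta(kn)$ machine words. This is optimal for a learner that stores its hypothesis, since there are $n^{\Theta(kn)}$ targets [4]. But a learner can hand over its hypothesis clause by clause, and it can repeat a membership query instead of remembering the answer. Indeed, Angluin [1] showed that membership queries suffice once strings leading to all live states are supplied. What a learner must hold while it is still searching for those strings seems not to have been asked.

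We show that the memory to be carried across equivalence queries is $(1+o(1))\,n\log k$ bits. The upper bound is attained by a deterministic polynomial time algorithm with at most $n$ counterexamples and total space $O(n\log k+\log m)$. The lower bound holds for randomized learners with arbitrary hypotheses. With randomness and two query tapes, the same total space suffices even if each counterexample can be read only once. In contrast, a polynomial time learner that cannot copy from a counterexample into a query needs space linear in $m$. The proofs apply equally to finite automata over $k\ge3$ letters.

Long-term and working memory were distinguished in inductive inference by Freivalds, Kinber and Smith [6]. Space bounds for regular languages presented by positive data are studied in [5]. Our tables are those of Angluin [2], with distinct rows as in Rivest and Schapire [11] and added suffixes as in Maler and Pnueli [10]. Cutting loops out of counterexamples is a familiar heuristic. The new point is that a fully reduced counterexample yields one new predicate for each of its letters, and can be stored with neither a delimiter nor a pointer.

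## 2 Preliminaries

### 2.1 DR-TEFS's and words

Let $|\Sigma|\ge2$. A *DR-TEFS* is a finite set of clauses of the forms
$$p(\varepsilon,\varepsilon)\leftarrow\qquad\text{and}\qquad p(\alpha x,\beta y)\leftarrow q(x,y)\quad(\alpha,\beta\in\Sigma),$$
with at most one clause of the second form for each $p,\alpha,\beta$. It defines the set of pairs $(w_1,w_2)$ for which $q_0(w_1,w_2)$ is provable, where $q_0$ is the start symbol. Such a set is a *DR-translation*.

Put $\Delta=\Sigma\times\Sigma$. We call its elements *letters* and regard a pair of strings of equal length as a *word* over $\Delta$. A DR-TEFS is then a partial deterministic automaton whose states are its predicates.

Let $T$ be a nonempty target. We write $T(w)=1$ if $w\in T$ and $T(w)=0$ otherwise. A word $s$ *separates* $w$ and $w'$ if $T(ws)\ne T(w's)$. Words that cannot be separated are *equivalent*. There are at most $n+1$ equivalence classes, since a word leads either to one of the $n$ predicates or to none. Logarithms are to base 2.

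### 2.2 Queries and measures of memory

A *membership query* on $w$ returns $T(w)$. An *equivalence query* on a DR-TEFS returns *yes* if it defines $T$, and otherwise a word on which it errs. The teacher may choose this counterexample in view of all earlier queries. A run *succeeds* if it obtains *yes*.

A learner is a Turing machine that knows $\Sigma$ and has a work tape, a read-only counterexample tape and a write-only query tape. The query tape is erased after each query. The counterexample tape is erased when an equivalence query is submitted. A *round* lasts from the start, or from the reply to an equivalence query, to the next such query. A *configuration* consists of the control state, the work tape with its head, and the symbol scanned on the counterexample tape.

For given $n$ and $m$, consider all runs on targets with at most $n$ predicates, up to the arrival of a counterexample longer than $m$. All resource bounds refer to these runs.

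- The learner *uses space* $S$ if at most $2^S$ configurations occur.
- It *retains* $M$ bits if at most $2^M$ configurations occur at the moments when equivalence queries are submitted.

Clearly we may take $M\le S$. Our algorithms know neither $n$ nor $m$, while our lower bounds allow the learner to know both.

## 3 A learning algorithm

### 3.1 Tables and keys

Let $U$ be a finite prefix-closed set of words and $V$ a finite suffix-closed set, both containing $\varepsilon$. Put $row(w)=\{v\in V\mid wv\in T\}$. We call $(U,V)$ a *table* if the members of $U$ have distinct rows. In that case $|U|\le n+1$.

A table is *closed* if, for all $u\in U$ and $a\in\Delta$, some member $\delta(u,a)$ of $U$ has the same row as $ua$. For a closed table, define
$$h(\varepsilon)=\varepsilon,\qquad h(wa)=\delta(h(w),a).$$
By induction, $h(u)=u$ for $u\in U$.

The hypothesis $\Gamma(U,V)$ has a predicate $q_u$ for each $u\in U$, with start symbol $q_\varepsilon$. Its clauses are $q_u(\alpha x,\beta y)\leftarrow q_{\delta(u,(\alpha,\beta))}(x,y)$, together with $q_u(\varepsilon,\varepsilon)\leftarrow$ for $u\in T$. We omit all clauses that mention a predicate for which nothing is provable. The hypothesis accepts $w$ exactly when $h(w)\in T$.

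A word $w$ is *misplaced* if $row(w)\ne row(h(w))$. Every counterexample is misplaced, and no word of $\{\varepsilon\}\cup U\Delta$ is.

A word $y$ is a *key* if $uay$ is misplaced for some $u\in U$ and $a\in\Delta$. A *witness* for $y$ is a triple $(u,a,v)\in U\times\Delta\times V$ such that $v$ separates $uay$ and $h(uay)$. The empty word is not a key. Removing the first letter of a misplaced word gives a key.

A *contraction* of $y$ is a word obtained by deleting one nonempty factor of $y$. A key is *reduced* if none of its contractions is a key. In particular, no proper prefix of a reduced key is a key.

**Lemma 1** *Let $(U,V)$ be closed, let $y=b_1\cdots b_r$, and let $yt$ be a key with witness $(u,a,v)$. Suppose that*

1. *no proper prefix of $y$ is a key, and*
2. *$y't$ is not a key for any contraction $y'$ of $y$.*

*For $0\le i<r$, put $p_i=uab_1\cdots b_i$ and $s_i=b_{i+1}\cdots b_r\,tv$. Then any two entries of the list formed by $U$ and $p_0,\dots,p_{r-1}$ are separated by a word of $V\cup\{s_0,\dots,s_{r-1}\}$. In particular, $|U|+r\le n+1$.*

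**Proof:** Put $g=h(uayt)$. For every $i$ we have $T(p_is_i)=T(uaytv)\ne T(gv)$. By condition 1, no $p_i$ is misplaced. Entries with different rows are separated by $V$, so two cases remain.

Suppose that $row(p_i)=row(u')$ with $u'\in U$. Then $h(p_i)=u'$, so $z=u'b_{i+1}\cdots b_rt$ satisfies $h(z)=g$. If $z$ were misplaced, then $b_{i+2}\cdots b_rt$ would be a key, contrary to condition 2. Hence
$$T(u's_i)=T(zv)=T(gv)\ne T(p_is_i).$$

Suppose that $row(p_i)=row(p_j)$ with $i<j$. Then $h(p_i)=h(p_j)$, so $z=p_ib_{j+1}\cdots b_rt$ satisfies $h(z)=g$. Condition 2, applied to the deletion of $b_{i+1}\cdots b_j$, shows that $z$ is not misplaced. Hence
$$T(p_is_j)=T(zv)=T(gv)\ne T(p_js_j).$$
Thus all entries are inequivalent. □

### 3.2 An algorithm that retains one word

The algorithm stores only the concatenation $W$ of the reduced keys found so far. Whenever it needs its table, it rebuilds the table from $W$. Below, "first" refers to a fixed lexicographic order.

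**Algorithm 1**
**Given:** Membership and equivalence queries for $T$.
**Output:** A DR-TEFS defining $T$, namely the last hypothesis.
**Procedure:**

```
W := ε;
repeat
    (U,V) := rebuild(W);
    write Γ(U,V) on the query tape;
    erase the work tape except for W, and submit the query;
    if the reply is a counterexample w then
        (U,V) := rebuild(W);
        W := W · shorten(w);
until the reply is yes.
```

**shorten:**
**Input:** A word $w$ misplaced in the current table.
**Output:** A reduced key.
**Procedure:**

```
y := ε;  t := w without its first letter;
loop
    if some proper prefix y' of y is a key then (y,t) := (y',ε)
    else if y't is a key for some contraction y' of y then y := y'
    else if t ≠ ε then move the first letter of t to the end of y
    else return y.
```

**rebuild:**
**Input:** A word $W$ produced by Algorithm 1.
**Output:** A closed table.
**Procedure:**

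```
U := {ε};  V := {ε};  close;  X := W;
while X ≠ ε do
    remove from X its shortest prefix y that is a key;
    let (u,a,v) be the first witness for y;
    add the words p_i of Lemma 1 (with t = ε) to U, and the s_i to V;
    close;
return (U,V).
```

Here **close** repeatedly adds to $U$ the first word of $U\Delta$ whose row differs from all rows of $U$, until there is none.

### 3.3 Correctness of the algorithm

**Lemma 2** *The procedure* **shorten** *returns a reduced key after at most $2|w|$ iterations. At all times, $|y|\le n+1$ and $t$ is a suffix of $w$.*

**Proof:** Initially $yt$ is a key and $t$ is a suffix of $w$. Each of the first three branches preserves these facts and decreases $|y|+2|t|$, whose initial value is $2|w|-2$.

Only the third branch lengthens $y$. When it is taken, both conditions of Lemma 1 hold, so $|y|\le n$ beforehand. When the last branch is taken, $t=\varepsilon$ and no contraction of the key $y$ is a key. □

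**Lemma 3** *For each value $W$ reached by Algorithm 1,* **rebuild**$(W)$ *returns a closed table with $|U|\ge|W|+1$ and $|V|\le|W|+1$.*

**Proof:** The operation **close** keeps $U$ prefix-closed and its rows distinct. It therefore terminates with a closed table. This settles the case $W=\varepsilon$.

Let $y_1,y_2,\dots$ be the keys appended by the algorithm. We show by induction on $e$ that the lemma holds for $y_1\cdots y_e$, and that **rebuild** removes exactly $y_1,\dots,y_e$ from this word.

Each $y_i$ with $i\le e$ is a reduced key for the table **rebuild**$(y_1\cdots y_{i-1})$. For that table, the shortest prefix of $y_i\cdots y_e$ that is a key is therefore $y_i$. Since the procedure is deterministic, it passes through the earlier tables in order and then removes $y_e$.

Both conditions of Lemma 1 hold for $y_e$ with $t=\varepsilon$. So the last iteration adds $|y_e|$ new words to $U$ and at most $|y_e|$ words to $V$, and the rows are again distinct. The set $U$ remains prefix-closed because $p_0=ua$ and $p_i=p_{i-1}b_i$. The set $V$ remains suffix-closed because removing the first letter of $s_i$ gives $s_{i+1}$ or $v$. Finally, **close** only enlarges $U$. □

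**Theorem 4** *Algorithm 1 receives at most $n$ counterexamples and outputs a DR-TEFS for $T$ with $n$ predicates. At all times $|W|\le n$. Hence it retains at most $n\log k+1$ bits.*

**Proof:** By Lemma 3, $|W|\le|U|-1\le n$. Keys are nonempty, so each counterexample lengthens $W$. Thus *yes* is obtained after at most $n$ counterexamples.

Consider the words $u$ for which $q_u$ occurs in the final hypothesis. They are pairwise inequivalent, and each is a prefix of a member of $T$. They therefore lead to distinct predicates in every DR-TEFS for $T$, so there are exactly $n$ of them.

The configuration at an equivalence query is determined by $W$, and there are fewer than $2k^n$ words of length at most $n$. □

Applying **rebuild** to the final $W$ gives the following. It replaces the set of strings required in [1] by a single short word.

**Corollary 5** *For every DR-translation with $n$ predicates there is a pair of strings of length at most $n$ from which one fixed polynomial time procedure constructs a minimum DR-TEFS, using membership queries only.*

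### 3.4 Time and space complexity of the algorithm

**Theorem 6** *Algorithm 1 runs in time polynomial in $n$, $k$ and $m$, and uses space $O(n\log k+\log m)$. The procedure* **rebuild** *runs in time polynomial in $n$ and $k$.*

**Proof:** Store $U$ as a depth-first traversal of its prefix tree, writing a letter on descending an edge and a special symbol on returning. This takes at most $2n$ symbols from an alphabet of size $k+1$. A scan with a stack extracts any member into a buffer of $n$ letters. A leaf is inserted by shifting part of the string. Store the reversals of the members of $V$ in the same way, which is possible because $|V|\le n+1$.

No row or transition is stored. Two rows are compared by enumerating $V$ and asking two membership queries for each member. The value $\delta(u,a)$ is found by enumerating $U$ and comparing rows. The value $h(z)$ is computed letter by letter. A key is recognized, and its first witness found, by enumerating $U\times\Delta\times V$.

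By Lemma 2, every word handled in this way consists of $O(n)$ stored letters and at most one suffix of the counterexample. That suffix is represented by its position, and is copied directly to the query tape when needed.

The predicates for which something is provable are found by backward marking, with one bit per member of $U$. The clauses are then written one at a time.

These subroutines are nested to constant depth. Each uses a constant number of buffers of $O(n)$ letters and counters of $O(\log(knm))$ bits, and each loop has polynomially many iterations. The loops of **rebuild** do not involve the counterexample. □

## 4 A matching lower bound

The next proof is a counting argument of the kind used for oracle lower bounds, as in [7]. It places no limit on the computation within a round or on the form of the hypotheses. It must allow for a learner that hides information in a hypothesis in the hope of getting it back as a counterexample.

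**Theorem 7** *Let $m=n$. Suppose that a randomized learner asks at most $Q$ queries and retains $M$ bits. Suppose also that it succeeds with probability at least $1/2$ for every target with at most $n$ predicates and every teacher. Put $N=n\log k$ and $\lambda=\log(kn(Q+1))$. Then*
$$M\ge N-2\sqrt{N\lambda}-2\lambda .$$

**Proof:** Put $j=\lceil\sqrt{N/\lambda}\,\rceil$ and $\ell=\lfloor(n-1)/j\rfloor$. Since $\lambda\ge\log k$, we have $j\le n$. We first show that
$$M\ge(j-1)\ell\log k-j\log j-(j+1)\log(Q+1)-1.\tag{1}$$
The right side is negative if $k^\ell<j$, so assume $k^\ell\ge j$.

Take as targets the $j$-element subsets of $\Delta^\ell$. There are at least $(k^\ell/j)^j$ of them. Each is defined by its prefix tree, which has at most $1+j\ell\le n$ nodes. Let the teacher return the first counterexample of length $\ell$ whenever one exists.

Give each round its own random string. By averaging, these strings can be fixed so that the learner succeeds on at least half of the targets. For such a target, consider the first round whose hypothesis is correct on all of $\Delta^\ell$. This hypothesis determines the target. The round, in turn, is determined by the following data.

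1. Its number, for which there are at most $Q$ choices.
2. The retained configuration and the counterexample with which it starts. All earlier counterexamples have length $\ell$, so there are at most $2^Mk^\ell$ choices.
3. The positions of those membership queries in the round that ask a member of the target for the first time in that round. There are at most $j$ such positions, and they determine all answers. This gives at most $(Q+1)^j$ choices.

Therefore $\frac12(k^\ell/j)^j\le2^Mk^\ell(Q+1)^{j+1}$, which is (1).

Since $\ell\ge n/j-1$, we have $(j-1)\ell\ge n-n/j-j+1$. Using $j\le n$ and $\log k\ge1$ in (1), we obtain
$$M\ge N-N/j-(j+1)\lambda\ge N-2\sqrt{N\lambda}-2\lambda .$$
□

If $\log Q=o(n\log k)$ as $n\to\infty$, then $\lambda=o(N)$. Together with Theorems 4 and 6, this answers our question.

**Corollary 8** *The least number of bits retained by a polynomial time learner for DR-translations is $(1+o(1))\,n\log k$. Allowing $k^{o(n)}$ queries, randomness and arbitrary hypotheses does not change this. For $n\le m\le k^{O(n)}$, the least space used by a polynomial time learner is $\Theta(n\log k)$.*

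Here the learner is not given $m$, so its space for $m\ge n$ is at least its space for $m=n$.

## 5 Restricted access to counterexamples

Algorithm 1 rereads the current counterexample, and it copies parts of the counterexample into queries. We show that rereading can be avoided and copying cannot.

### 5.1 Reading each counterexample once

A learner is *read-once* if its head on the counterexample tape never moves left. It may repeat an equivalence query, but the teacher may then give a different counterexample. The teacher does not see the learner's random bits.

A separating suffix is now gone by the time it has been recognized. We therefore follow [9, 12] and record only the fact that a separation occurred.

Fix a closed table with an incorrect hypothesis. It suffices to find a misplaced word of length at most $n+1$, because such a word can be stored and passed to **shorten**. We grow a prefix-closed set $P\supseteq U$ of pairwise inequivalent words, starting from $U$, until $P\Delta$ contains a misplaced word. Since $|P|\le n+1$, that word is short enough. The next lemma is a form of the counterexample analysis of [11].

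**Lemma 9** *Suppose that no word of $P\Delta$ is misplaced, and that $\gamma:P\Delta\to P$ preserves rows. For a counterexample $w=a_1\cdots a_l$, put $p_0=\varepsilon$, $p_i=\gamma(p_{i-1}a_i)$ and $t_i=a_{i+1}\cdots a_l$. Then*
$$\sum_{i=1}^{l}\bigl(T(p_{i-1}a_it_i)-T(p_it_i)\bigr)=1-2T(p_l)\ne0 .$$

**Proof:** The words $p_{i-1}a_i$ and $p_i$ have the same row, and neither is misplaced. So they have the same value under $h$, and by induction $h(p_l)=h(w)$. Thus $T(p_l)=T(h(w))=1-T(w)$. The sum telescopes to $T(w)-T(p_l)$. □

Both learners below work in *phases*. Before each phase they search $P\Delta$ for a misplaced word. A phase consists of *trials*, each of which repeats the equivalence query and reads the reply once.

The learners also keep a power of two $\mu$, initially 1. If a counterexample turns out to be longer than $\mu$, they double $\mu$ until it is large enough and *abandon* the phase. This happens at most $1+\log m$ times.

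**Theorem 10** *There is a randomized read-once learner with two query tapes that succeeds with probability 1, takes expected time polynomial in $n$, $k$ and $m$, and uses space $O(n\log k+\log m)$.*

**Proof:** Put $c=k|P|^2$. A phase chooses $f\in P\Delta$ uniformly, starts with all members of $P$ unmarked, and performs $2c^2\mu$ trials.

A trial chooses $(g,p,i)$ uniformly from $P\Delta\times P\times\{1,\dots,\mu\}$. It skips $i$ letters of the counterexample, or all of them if there are fewer. It copies the remainder $t$ to both query tapes so as to ask $gt$ and $pt$. If the answers differ and $g=f$, it marks $p$.

After the trials, every $p$ with $row(p)\ne row(f)$ is marked as well. If all of $P$ is marked, then $f$ is added to $P$. This keeps $P$ prefix-closed and pairwise inequivalent. The set $P$ is stored like $U$, and the marks take one bit per member, so the space bound holds.

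For the time bound, call a pair $(g,p)\in P\Delta\times P$ *open* if its rows agree and no trial of this phase has separated it, whether or not $g=f$. Suppose that every $g$ has an open partner $\gamma(g)$. By Lemma 9, any counterexample has a suffix $t_i$ that separates an open pair. So the next trial, whatever happened earlier, closes a pair or abandons the phase with probability at least $1/(c\mu)$.

There are $c$ pairs. By Markov's inequality, with probability at least $1/2$, either the phase is abandoned or some $g$ has no open partner when the trials end.

The queries made in the trials do not depend on $f$. Hence $f$ is independent of their outcome, and it equals such a $g$ with probability at least $1/(k|P|)$. Each phase is therefore abandoned or enlarges $P$ with probability at least $1/(2k(n+1))$. There are at most $n$ enlargements for each of at most $n$ tables, so the expected time is polynomial. □

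With one query tape, two queries on the same suffix cannot be compared. The clause enumeration of [12] still keeps the dependence on $m$ logarithmic.

**Proposition 11** *There is a randomized read-once learner with one query tape that, with probability at least $3/4$, succeeds in polynomial time using $O(kn\log(knm))$ bits of work tape.*

**Proof:** Order $P$ by insertion. For each $g\in P\Delta$, store a pointer $\gamma(g)$ that starts at the first member of $P$ and skips members whose row differs from that of $g$. If the pointer passes the last member, append $g$ to $P$.

Put $c=k|P|$. The $r$-th phase of the run keeps a counter for each $g$, initially zero, and performs $R=\lceil128c^2\mu^2\ln(16cr^2)\rceil$ trials. A trial chooses $i\in\{1,\dots,\mu\}$ and $\sigma\in\{1,-1\}$ uniformly. While reading the counterexample, it follows the words $p_0,p_1,\dots$ of Lemma 9.

If $i\le l$, the trial asks $p_{i-1}a_it_i$ when $\sigma=1$ and $p_it_i$ when $\sigma=-1$. It then asks $p_l$, and adds $\sigma(1-2T(p_l))$ times the first answer to the counter of $p_{i-1}a_i$. At the end of a completed phase, a pointer with the largest counter is advanced.

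Condition each increment on the past and on the current counterexample. By Lemma 9, the expected increments in a trial sum to $1/(2\mu)$. So in a completed phase, some counter has expected increments totalling at least $R/(2c\mu)$. If $g$ and $\gamma(g)$ are equivalent, the expected increments for $g$ are all zero.

Azuma's inequality [3] says that a martingale with $R$ differences bounded by 2 moves by at least $d$ with probability at most $2e^{-d^2/(8R)}$. Apply it to each counter minus its accumulated expected increments, with $d=R/(4c\mu)$, stopping if the phase is abandoned. Except with probability $1/(8r^2)$, the largest counter in a completed phase belongs to a word $g$ inequivalent to $\gamma(g)$.

These error probabilities sum to less than $1/4$. If no error occurs, pointers pass only inequivalent words. Then $|P|\le n+1$, and each table requires at most $k(n+1)^2$ completed phases. The pointers and counters fit in the stated space. □

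### 5.2 Learning without copying

A learner with one query tape is *non-copying* if its head on the counterexample tape stays still while a query of either kind is being written. It may reread the counterexample freely at other times. This covers every learner that first assembles each query in its own memory.

**Theorem 12** *Let $\ell\ge16$, $d\ge1$, $n=3\ell^2+1$ and $m=\ell(\ell d+1)$. Suppose that a randomized non-copying learner uses space $m/10$ and time $2^{\ell/2}$. Then it fails with probability greater than $1/2$ for some target with at most $n$ predicates and some teacher.*

**Proof:** Choose three letters $0,1,\#$ in $\Delta$, and put $B=\{0,1\}^\ell$. For $x=(x_1,\dots,x_\ell)\in B^\ell$, let
$$T_x=B^*x_1B^*\#\;B^*x_2B^*\#\cdots B^*x_\ell B^*\#.$$
A predicate need only record the segment, the position in the current block, and one of three statuses: matching, mismatched or already found. With one final predicate, $n$ predicates suffice.

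Choose blocks $b_{i,j}\in B$ independently and uniformly, for $1\le i\le\ell$ and $1\le j\le d$. Put
$$w=b_{1,1}\cdots b_{1,d}\,\#\;\cdots\;b_{\ell,1}\cdots b_{\ell,d}\,\#.$$
Then choose independent uniform indices $j_1,\dots,j_\ell$, and put $x_i=b_{i,j_i}$. We have $|w|=m$ and $w\in T_x$.

Put $\tau=2^{\ell/2}$, and fix the random bit available at each step. Since the learner is non-copying, a query is determined by the step and configuration at which its writing starts. Associate with a membership query the word asked. Associate with an equivalence query the first shortest word accepted by the hypothesis, if there is one. The queries that can be written within $\tau$ steps thus give a set $Z$ of at most $\tau2^{m/10}$ words, each of length at most $\tau$. This set does not depend on the blocks.

Each block is a factor of a given $z\in Z$ with probability at most $\tau2^{-\ell}=2^{-\ell/2}$. So the probability that some $z\in Z$ contains at least half of the $\ell d$ blocks is at most
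$$2^{\ell/2+m/10}\cdot2^{\ell d}\cdot2^{-\ell^2d/4}\le2^{-\ell^2d/20}<2^{-12}.$$

Suppose that this event does not occur. For $z\in Z$, let $r_i$ count the indices $j$ for which $b_{i,j}$ is a factor of $z$. Then $\sum_ir_i<\ell d/2$. Over the choice of $j_1,\dots,j_\ell$, the inequality of arithmetic and geometric means gives
$$\Pr[z\in T_x]\le\prod_i\frac{r_i}{d}\le2^{-\ell}.$$

Now simulate the learner with the following replies, stopping if it exceeds its resource bounds.

- Every membership query receives 0.
- A hypothesis that rejects $w$ receives $w$.
- A hypothesis that accepts $w$ receives its associated word, whose length is at most $m$.

This simulation does not depend on $j_1,\dots,j_\ell$ and never produces *yes*. All its replies are truthful for $T_x$ unless one of at most $\tau$ associated words belongs to $T_x$. That has probability at most $\tau2^{-\ell}\le2^{-8}$.

Let the teacher give these replies as long as they are truthful. The learner then fails with probability at least $1-2^{-8}-2^{-12}$. By averaging, this holds for some fixed choice of blocks and indices. □

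Take $d$ to be a sufficiently large polynomial in $\ell$. It follows that no polynomial time non-copying learner has space bounded by $m/20$ plus a polynomial in $n$.

## 6 Conclusion

A learner for DR-translations does not have to remember any clause. It has to remember asymptotically one pair of symbols for each predicate, and membership queries restore the rest in polynomial time. A long counterexample need not be stored or even reread, provided that it can be passed on into queries.

Three questions remain. The bounds of Theorems 4 and 7 differ in a lower-order term. We have determined the total space only up to a constant factor. Finally, we do not know whether the bound of Theorem 10 can be reached with one query tape, or without randomness.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.

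[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[4] M. Domaratzki, D. Kisman, and J. Shallit. On the number of distinct languages accepted by finite automata with $n$ states. *J. Automata, Languages and Combinatorics*, 7:469–486, 2002.

[5] N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras, and O. Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

[6] R. Freivalds, E. Kinber, and C. H. Smith. On the impact of forgetting on learning machines. *J. ACM*, 42:1146–1168, 1995.

[7] R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *Proc. 41st FOCS*, pages 305–313, 2000.

[8] M. Isberner, F. Howar, and B. Steffen. The TTT algorithm: a redundancy-free approach to active automata learning. In *Runtime Verification*, LNCS 8734, pages 307–322, 2014.

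[9] H. Ishizaka. Inductive inference of regular languages based on model inference. *International Journal of Computer Mathematics*, 27:67–83, 1989.

[10] O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 118:316–326, 1995.

[11] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[12] N. Sugimoto and H. Ishizaka. Polynomial time learnability of deterministic right linear translations. Technical report RIFIS-TR-CS-120, Kyushu Univ., 1995.
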